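# Convergence bounds for the weighted harmonic Golub-Kahan-Lanczos algorithm in terms of its recurrence coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence bounds for the weighted harmonic Golub-Kahan-Lanczos algorithm for the linear response eigenvalue problem deteriorate as the spectrum widens. We prove bounds in which the coefficients generated by the algorithm take the place of the spectral width. They assume exact arithmetic and no breakdown. They apply to a simple eigenvalue represented in the initial vector, counted from either end of the positive spectrum, once an explicit quantity is below one. The new exponent is at least the Chebyshev exponent, up to a term independent of the number of steps. For initial vectors with Gaussian or exponential spectral tails, we obtain rates for the smallest eigenvalues, assumed simple and represented, that depend on neither the order nor the norm of the matrix. For an extreme eigenvalue and any monotone sequence of coefficients, the bound is attained up to a factor independent of the number of steps.

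**Key words.** linear response eigenvalue problem, harmonic Ritz pairs, Lanczos method, Kaniel-Paige-Saad bounds, Jacobi matrices

**AMS subject classifications.** 65F15, 15A18, 15A42, 47B36

## 1. Introduction

Let $K,M\in\mathbb R^{n\times n}$ be symmetric positive definite. The linear response eigenvalue problem (LREP) is

$$
\mathbf H\begin{bmatrix}\eta\\ \xi\end{bmatrix}:=\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}\eta\\ \xi\end{bmatrix}=\lambda\begin{bmatrix}\eta\\ \xi\end{bmatrix}. \tag{1.1}
$$

Its eigenvalues are $\pm\lambda_1,\dots,\pm\lambda_n$, where $\lambda_i>0$ and the $\lambda_i^2$ are the eigenvalues of $MK$. The smallest $\lambda_i$ are the low excitation energies of a many-particle system [1]. When (1.1) discretizes an unbounded operator, the largest $\lambda_i$ grow as the discretization is refined.

Lanczos-type methods for (1.1) were analyzed by Teng and Li [18]. Zhong and Xu [21] introduced the weighted Golub-Kahan-Lanczos process (WGKL), and Zhong and Chen [20] proposed its harmonic version (WHGKL). The main convergence result of [20], recalled as Theorem 2.1 below, follows the Kaniel-Paige-Saad theory [10, 16]. Its rate is determined by the ratio of a gap to the width of the spectrum, and its constants grow with that width.

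Li [14] showed that Chebyshev bounds give the correct rate for the extreme eigenvalues on suitable examples, so a better rate must use more information. Superlinear rates are known for inverses of elliptic operators [7], and asymptotic rates are known for sequences of matrices with a limiting eigenvalue distribution [13]. Gap-free bounds [19] measure the error relative to the size of the spectrum. The residual bounds of [6, 15] assess a computed approximation but do not say how fast the residual decreases.

The closest precedent for our approach lies in spectral theory. Janas, Naboko, and Stolz [9, Thm. 2.3] consider a semibounded infinite Jacobi matrix with off-diagonal entries $b_i\to\infty$. They show that, at distance $g$ below the spectrum, its resolvent entries eventually decay at least like $\exp(-(1-\epsilon)\sqrt g\sum b_i^{-1/2})$. See [8] for block matrices and eigenvectors.

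Here we bound the errors of the $j$th harmonic Ritz pair after $k$ steps in terms of

$$
S_k(g)=\sum_{i=1}^k\operatorname{arcosh}\Big(1+\frac{g}{2\alpha_{i+1}\beta_i}\Big), \tag{1.2}
$$

where $\alpha_i,\beta_i$ are the WGKL coefficients and $g$ is the gap to the next eigenvalue of $MK$. For instance, let $\lambda_1$ be a simple extreme eigenvalue with weight $c_1^2>0$ in the initial vector, and let $\sigma_1$ be its approximation. Theorem 3.3 gives

$$
|\lambda_1^2-\sigma_1^2|\le 32\,g\,c_1^{-2}e^{-2S_k(g)}
$$

whenever the right-hand side is below $4g$. No regularity or growth condition is imposed on the coefficients, and no $\epsilon$ is lost in the exponent.

The exponent (1.2) recovers the Chebyshev rate. If the wanted eigenvalues occupy a small part of the spectrum and the initial vector is not already concentrated on them, the new eigenvalue bound is also smaller than that of [20] at every step at which the latter is below the gap (Theorem 4.2). It can remain effective as $\|\mathbf H\|\to\infty$ (Theorem 4.3). For $j=1$ and monotone coefficients, its exponent cannot be improved (Theorem 4.4).

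Section 2 collects the background. Section 3 contains an inequality for tridiagonal matrices and the main theorem. Section 4 treats a priori bounds and sharpness. Examples and conclusions follow in Sections 5 and 6.

We write $e_i$ for a coordinate vector, $\|\cdot\|$ for the Euclidean norm, $\succeq$ for the semidefinite order, and $C_m$ for the Chebyshev polynomial of the first kind of degree $m$. For $W\succ0$, the norm and the acute angle in the inner product $x^TWy$ are $\|\cdot\|_W$ and $\theta_W(\cdot,\cdot)$. Arithmetic is exact throughout.

## 2. Preliminaries

**Algorithm 1** (WGKL [21]). Choose $x_1$ with $\|x_1\|_M=1$, and set $\beta_0y_0=0$. For $i=1,2,\dots$, compute

$$
\alpha_iy_i=Mx_i-\beta_{i-1}y_{i-1},\qquad \beta_ix_{i+1}=Ky_i-\alpha_ix_i,
$$

where $\alpha_i,\beta_i>0$ are chosen so that $\|y_i\|_K=\|x_{i+1}\|_M=1$.

*We always assume that the first $k$ steps do not break down.* Then $k<n$, the vector $y_{k+1}$ is also defined, and

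$$
b_i:=\alpha_{i+1}\beta_i>0,\qquad i=1,\dots,k.
$$

The $x_i$ are $M$-orthonormal and the $y_i$ are $K$-orthonormal. Put $X_k=[x_1,\dots,x_k]$ and $Y_k=[y_1,\dots,y_k]$. Let $B_k$ be upper bidiagonal with diagonal entries $\alpha_i$ and superdiagonal entries $\beta_i$, and let $B_{k,k+1}=[B_k,\ \beta_ke_k]$. Then $MX_k=Y_kB_k$ and $KY_k=X_{k+1}B_{k,k+1}^T$, so

$$
MKY_k=Y_kB_{k,k+1}B_{k,k+1}^T+b_ky_{k+1}e_k^T. \tag{2.1}
$$

Let $\sigma_j$ and $\phi_j$ be the singular values and left singular vectors of $B_{k,k+1}$. WHGKL approximates $\lambda_j$, $\eta_j$, and $\xi_j$ by

$$
\sigma_j,\qquad \hat x_j=\sigma_jX_kB_k^{-1}\phi_j,\qquad \hat y_j=Y_k\phi_j.
$$

Here the $\xi_i$ are $K$-orthonormal, the $\eta_i$ are $M$-orthonormal, $K\xi_i=\lambda_i\eta_i$, and $M\eta_i=\lambda_i\xi_i$ [21, Prop. 3.1].

We number the $\lambda_i$ and the $\sigma_i$ *from the wanted end*. Both sequences decrease if the largest eigenvalues are wanted, and both increase if the smallest are wanted. Put

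$$
c_i=\xi_i^TKy_1,\qquad g_j=|\lambda_{j+1}^2-\lambda_j^2|,\qquad \Delta_j=|\lambda_n^2-\lambda_{j+1}^2|,\qquad \gamma_j=g_j/\Delta_j.
$$

Thus $|c_i|=\cos\theta_K(Mx_1,\xi_i)$ and $\sum c_i^2=1$. The result to be improved reads as follows.

**Theorem 2.1** ([20, Thms. 3.2 and 3.6]). *For $j\le k$, whenever the right-hand sides are defined,*

$$
|\lambda_j^2-\sigma_j^2|\le U_{j,k}:=|\lambda_j^2-\lambda_n^2|\,\frac{\pi_{j,k}^2}{C_{k-j}^2(1+2\gamma_j)}\,\frac{\sum_{i>j}c_i^2}{c_j^2}, \tag{2.2}
$$

$$
\sin\theta_K(\hat y_j,\xi_j)\le\frac{\pi_j\sqrt{1+b_k^2/\delta_j^2}}{C_{k-j}(1+2\gamma_j)}\tan\theta_K(Mx_1,\xi_j), \tag{2.3}
$$

*where*

$$
\pi_{j,k}=\max_{l>j}\prod_{i<j}\Big|\frac{\sigma_i^2-\lambda_l^2}{\sigma_i^2-\lambda_j^2}\Big|,\qquad \pi_j=\prod_{i<j}\frac{\lambda_i^2-\lambda_n^2}{\lambda_i^2-\lambda_j^2},\qquad \delta_j=\min_{i\ne j}|\lambda_j^2-\sigma_i^2|.
$$

As in [20], we pass to a symmetric Lanczos relation. Take the upper signs for the smallest eigenvalues and the lower signs for the largest, and set

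$$
A=\pm K^{1/2}MK^{1/2},\qquad v_i=(\pm1)^{i-1}K^{1/2}y_i,\qquad a_i=\pm\lambda_i^2,\qquad \nu_i=\pm\sigma_i^2.
$$

The $v_i$ are orthonormal, and (2.1) becomes

$$
AV_k=V_kT+b_kv_{k+1}e_k^T,\qquad V_k=[v_1,\dots,v_k], \tag{2.4}
$$

where $T$ is symmetric tridiagonal with off-diagonal entries $b_1,\dots,b_{k-1}$. The eigenvalues of $A$ and $T$ are $a_1\le\dots\le a_n$ and $\nu_1<\dots<\nu_k$, and $\nu_i\ge a_i$ by interlacing.

We use three scalar functions. For $b>0$ and real $t$, let

$$
s(b)=2\operatorname{arsinh}\frac1{2\sqrt b},\qquad
D(t)=\begin{cases}(1+\sqrt{1-t})^2,&t\le1,\\ t,&t\ge1,\end{cases}\qquad
\rho(t)=\frac{|t|}{D(t)}.
$$

Then (1.2) reads $S_k(g)=\sum_{i\le k}s(b_i/g)$. We have $\rho(t)=1$ for $t\ge1$, and

$$
\rho(1-\zeta^2)=\frac{|1-\zeta|}{1+\zeta}\quad(\zeta\ge0),\qquad t=\frac{4\rho(t)}{(1+\rho(t))^2}\quad(0\le t\le1). \tag{2.5}
$$

In particular, $0\le\rho\le1$, and $\rho(t)$ is nondecreasing in $|t|$ on each side of $0$. We also note that

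$$
b^{-1/2}-\tfrac1{24}b^{-3/2}\le s(b)\le b^{-1/2},\qquad e^{s(b)}\ge 1/b. \tag{2.6}
$$

## 3. Bounds in terms of the recurrence coefficients

We first relate the eigenvalues of any symmetric tridiagonal matrix to its off-diagonal entries. We then derive the error bounds for WHGKL and carry them over to the two related algorithms in [20].

### 3.1. An inequality for tridiagonal matrices

**Lemma 3.1.** *Let $J$ be real symmetric tridiagonal of order $N\ge2$, with off-diagonal entries $b_1,\dots,b_{N-1}>0$ and eigenvalues $t_1\le\dots\le t_N$. Then*

$$
\prod_{l=1}^ND(t_l)\ \ge\ \prod_{i=1}^{N-1}b_i\,e^{s(b_i)}. \tag{3.1}
$$

The proof replaces the $i$th coupling by a continuous segment of length $s(b_i)$ and estimates the transmission coefficient of the resulting line. Comparison with a continuous model is a known device for graph Laplacians [4]. The removal of eigenvalues by Blaschke factors is familiar from sum rules for Jacobi matrices [11].

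*Proof.* By continuity we may assume that $J$ is nonsingular. After a diagonal similarity, its off-diagonal entries are $-b_i$. Put $h_i=s(b_i)/2$ and $S=2\sum h_i$, so that $4b_i\sinh^2h_i=1$. The positive semidefinite matrices

$$
P_0=\tfrac12(e_1e_1^T+e_Ne_N^T),\qquad P_i^\pm=\tfrac14(e_i\pm e_{i+1})(e_i\pm e_{i+1})^T\quad(1\le i<N)
$$

sum to $I$. For $\operatorname{Re}\zeta>0$ define

$$
f_0=\zeta-1,\qquad f_i^+=\zeta\tanh(\zeta h_i)\coth h_i-1,\qquad f_i^-=\big(\zeta\coth(\zeta h_i)-\coth h_i\big)\coth h_i,
$$

$$
G(\zeta)=J+f_0P_0+\sum_{i<N}\big(f_i^+P_i^++f_i^-P_i^-\big).
$$

Then $G(1)=J$, and $G(\zeta)$ is symmetric tridiagonal with off-diagonal entries

$$
-b_i+\tfrac14(f_i^+-f_i^-)=-\frac{\zeta\coth h_i}{2\sinh(2\zeta h_i)}\ne0.
$$

By Cramer's rule,

$$
F(\zeta):=\zeta\,e_N^TG(\zeta)^{-1}e_1=\frac1{\det(G(\zeta)/\zeta)}\prod_{i<N}\frac{\coth h_i}{2\sinh(2\zeta h_i)},\qquad F(1)=\frac{\prod b_i}{\det J}. \tag{3.2}
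$$

*Step 1: the coefficient functions.* Let $f$ be any of $f_0,f_i^\pm$. We use the expansions

$$
\zeta\tanh\zeta h=\frac2h\sum_{m\ge1}\frac{\zeta^2}{\zeta^2+((m-\frac12)\pi/h)^2},\qquad
\zeta\coth\zeta h=\frac1h+\frac2h\sum_{m\ge1}\frac{\zeta^2}{\zeta^2+(m\pi/h)^2}.
$$

They show that $\operatorname{Im}f>0$ in the open first quadrant. They also show that, for $\zeta>0$, we have $f'>0$ and $f$ is a concave function of $\zeta^2$. Moreover, $f(1)=0$ and $f(0)\ge-1$. For $f_i^-$, the last inequality follows from

$$
f_i^-(0)+1=\frac{\sinh h_i\cosh h_i-h_i}{h_i\sinh^2h_i}\ge0.
$$

By concavity, $f-(\zeta^2-1)$ is nonnegative for $\zeta\le1$ and nonpositive for $\zeta\ge1$. Hence $G'(\zeta)\succ0$ for $\zeta>0$, and

$$
G(\zeta)\succeq J+(\zeta^2-1)I\quad(0<\zeta\le1),\qquad G(\zeta)\preceq J+(\zeta^2-1)I\quad(\zeta\ge1). \tag{3.3}
$$

*Step 2: nonreal $\zeta$.* Let $y=\operatorname{Im}\zeta>0$. Then $\operatorname{Im}G\succ0$, so $G$ is invertible, and $\operatorname{Im}G\succeq yP_0$. For $w=G^{-1}e_1$ we get

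$$
\tfrac y2(|w_1|^2+|w_N|^2)\le\operatorname{Im}(w^*Gw)\le|w_1|.
$$

Thus $y^2|w_N|^2\le2y|w_1|-y^2|w_1|^2\le1$. By conjugation symmetry,

$$
|F(\zeta)|\le\frac{|\zeta|}{|\operatorname{Im}\zeta|}\qquad(\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta\ne0). \tag{3.4}
$$

*Step 3: real $\zeta$.* The $l$th smallest eigenvalue of $G(\zeta)$ is strictly increasing on $(0,\infty)$ and equals $t_l\ne0$ at $\zeta=1$. It therefore has at most one zero $\zeta_l$. Let $\mathcal L$ be the set of indices for which this zero exists.

The matrix $G(\zeta_l)$ is irreducible tridiagonal, so its kernel is spanned by one real vector $w$. The derivative of $\det G$ at $\zeta_l$ is a nonzero multiple of $w^TG'(\zeta_l)w>0$. Hence the poles of $F$ in the right half-plane are the $\zeta_l$, and they are simple.

By (3.3), if $\zeta_l<1$ then $0<t_l\le1-\zeta_l^2$, and if $\zeta_l>1$ then $1-\zeta_l^2\le t_l<0$. From (2.5) and the properties of $\rho$,

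$$
\prod_{l\in\mathcal L}\frac{|1-\zeta_l|}{1+\zeta_l}\ \ge\ \prod_{l=1}^N\rho(t_l). \tag{3.5}
$$

*Step 4: the maximum principle.* The function

$$
Q(\zeta)=F(\zeta)\,e^{\zeta S}\prod_{l\in\mathcal L}\frac{\zeta-\zeta_l}{\zeta+\zeta_l}
$$

is analytic for $\operatorname{Re}\zeta>0$. We check that it is bounded there.

As $\operatorname{Re}\zeta\to\infty$, the matrix $G(\zeta)/\zeta$ tends, uniformly in $\operatorname{Im}\zeta$, to

$$
P_0+\sum_{i<N}\coth h_i\,(P_i^++P_i^-)\succeq I.
$$

By (3.2), $Q$ is therefore bounded on some half-plane $\operatorname{Re}\zeta\ge R$. If $0<\operatorname{Re}\zeta\le\min\{R,|\operatorname{Im}\zeta|\}$, then (3.4) gives $|Q|\le\sqrt2e^{RS}$. Since $Q$ is meromorphic near $0$, this also excludes a pole at $0$. So $Q$ is continuous on the remaining closed triangle $|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta\le R$.

By (3.4), $\limsup|Q|\le1$ at every boundary point other than $0$ and $\infty$. Lindelöf's maximum principle for bounded analytic functions allows finitely many exceptional boundary points, so $|Q(1)|\le1$. With (3.2) and (3.5), this yields

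$$
e^S\prod_ib_i\prod_l\rho(t_l)\le\prod_l|t_l|,
$$

which is (3.1). ∎

### 3.2. Convergence analysis

The next theorem needs no gap assumption. The number $g$ in it is a free parameter.

**Theorem 3.2.** *For every $j\in\{1,\dots,n\}$ and every $g>0$,*

$$
c_j^2\,\prod_{i=1}^k\rho\Big(\frac{\nu_i-a_j}g\Big)\prod_{\substack{i=1\\ i\ne j}}^n\rho\Big(\frac{a_i-a_j}g\Big)\ \le\ 8\,e^{-2S_k(g)}. \tag{3.6}
$$

*Proof.* Replacing $A$ by $(A-a_jI)/g$, we may assume that $a_j=0$ and $g=1$. We may also assume that $c_j\ne0$ and that $T$ is nonsingular, since otherwise the left-hand side vanishes.

Let $u=K^{1/2}\xi_j$ and $\hat u=V_{k+1}^Tu$. Then $\hat u_1=c_j$ and $\|\hat u\|\le1$. By (2.4), $[T,\ b_ke_k]\hat u=0$, which forces $\hat u_{k+1}\ne0$. We can therefore choose $\hat a$ so that the Gauss-Radau matrix [5]

$$
\hat T=\begin{bmatrix}T&b_ke_k\\ b_ke_k^T&\hat a\end{bmatrix}
$$

satisfies $\hat T\hat u=0$. Its eigenvalue $0$ is simple. If $\tau_1,\dots,\tau_k$ are its other eigenvalues, then

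$$
\operatorname{adj}\hat T=\Big(\prod_i\tau_i\Big)\frac{\hat u\hat u^T}{\|\hat u\|^2}.
$$

The last diagonal entry of this rank-one matrix is $\det T$, and its $(1,k+1)$ entry is $\pm\prod b_i$. The square of the latter equals the product of the first and last diagonal entries. Therefore

$$
c_j^2\prod_{i=1}^k|\tau_i\nu_i|=\|\hat u\|^2\prod_{i=1}^kb_i^2\le\prod_{i=1}^kb_i^2. \tag{3.7}
$$

Let $Z$ be the reversal matrix of order $k$, and consider the tridiagonal matrix

$$
J=\begin{bmatrix}T&\frac{b_k}{\sqrt2}e_k&0\\[2pt] \frac{b_k}{\sqrt2}e_k^T&\hat a&\frac{b_k}{\sqrt2}e_1^T\\[2pt] 0&\frac{b_k}{\sqrt2}e_1&ZTZ\end{bmatrix}.
$$

It acts as $T$ on the vectors $(w,0,-Zw)$ and as $\hat T$ on the vectors $(w,\sqrt2\,t,Zw)$. Its eigenvalues are thus the $\nu_i$, the $\tau_i$, and $0$. Since $D(0)=4$ and $s$ is decreasing, Lemma 3.1 gives

$$
4\prod_{i=1}^kD(\tau_i)D(\nu_i)\ge\tfrac12e^{2S_k(1)}\prod_{i=1}^kb_i^2.
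$$

Combining this with (3.7), we obtain

$$
c_j^2\prod_{i=1}^k\rho(\tau_i)\rho(\nu_i)\le8e^{-2S_k(1)}. \tag{3.8}
$$

It remains to replace the $\tau_i$ by eigenvalues of $A$. We use the argument behind Lehmann's bounds [2]. Let $\tau$ be the $m$th smallest positive eigenvalue of $\hat T$, and let $\tau'>\tau$. The invariant subspace of $\hat T$ belonging to $[0,\tau]$ has dimension $m+1$. It contains an $m$-dimensional subspace of vectors $w$ with $w_{k+1}=0$. No nonzero such $w$ is a multiple of $\hat u$, so

$$
w^T\hat T(\hat T-\tau'I)w<0.
$$

For these vectors, (2.4) gives $AV_{k+1}w=V_{k+1}\hat Tw$. Hence $A(A-\tau'I)$ is negative definite on a subspace of dimension $m$. Letting $\tau'\downarrow\tau$, we see that $A$ has at least $m$ eigenvalues in $(0,\tau]$. The same argument applies to the negative $\tau_i$.

We can thus assign to the $\tau_i$ distinct indices $l\ne j$ such that $a_l$ has the sign of $\tau_i$ and $|a_l|\le|\tau_i|$. Consequently $\prod_i\rho(\tau_i)\ge\prod_{l\ne j}\rho(a_l)$, and (3.6) follows from (3.8). ∎

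Taking $g$ equal to the gap gives the main result.

**Theorem 3.3.** *Let $1\le j\le k$. Suppose that $\lambda_j$ is simple, $c_j\ne0$, and $\sigma_i\ne\lambda_j$ for $i<j$. Put*

$$
\kappa_j(t)=\frac{\big(\sqrt{|t-\lambda_{j+1}^2|}+\sqrt{g_j}\big)^2}{|t-\lambda_j^2|},\qquad
E_{j,k}=\frac{8\,e^{-2S_k(g_j)}}{c_j^2}\prod_{i<j}\kappa_j(\lambda_i^2)\,\kappa_j(\sigma_i^2).
$$

*If $E_{j,k}<1$, then*

$$
|\lambda_j^2-\sigma_j^2|\le\frac{4E_{j,k}}{(1+E_{j,k})^2}\,g_j\le4g_jE_{j,k}, \tag{3.9}
$$

*and*

$$
\frac{\lambda_{\min}}{\lambda_j}\tan\theta_M(\hat x_j,\eta_j)\le\tan\theta_K(\hat y_j,\xi_j)\le\sqrt{1+\frac{g_j}{d_j}}\;\frac{2\sqrt{E_{j,k}}}{1-E_{j,k}}, \tag{3.10}
$$

*where $\lambda_{\min}=\min_i\lambda_i$, $d_1=\infty$, and $d_j=|\lambda_j^2-\sigma_{j-1}^2|$ for $j>1$.*

*Proof.* Shift and scale $A$ so that $a_j=0$ and $a_{j+1}=1$. Put $\varepsilon=\nu_j=|\lambda_j^2-\sigma_j^2|/g_j$, and apply (3.6) with $g=g_j$. The factors with $i>j$ equal one, because $\nu_i\ge a_i\ge1$. Since $D(t)\le(1+\sqrt{|1-t|})^2$, the factors with $i<j$ are at least $1/\kappa_j(\sigma_i^2)$ and $1/\kappa_j(\lambda_i^2)$, respectively. Hence

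$$
\rho(\varepsilon)\le E_{j,k}. \tag{3.11}
$$

If $E_{j,k}<1$, then $\varepsilon<1$, and (3.9) follows from (2.5).

For the vectors, put $u=K^{1/2}\xi_j$, $z=K^{1/2}\hat y_j$, and $\theta=\theta_K(\hat y_j,\xi_j)$. Let $A'$ be the compression of $A$ to $v_{k+1}^\perp$, with eigenvalues $a_1'\le\dots\le a_{n-1}'$. By (2.4), every Ritz pair, including $(\varepsilon,z)$, is an eigenpair of $A'$. Since $a_l\le a_l'\le a_{l+1}$, at most $j$ of the $a_l'$ are below $1$. As $\varepsilon<1$, these are $\nu_1,\dots,\nu_j$. Using $\sigma_i\ne\lambda_j$, we obtain

$$
a_i\le\nu_i=a_i'<a_j\quad(i<j),\qquad a_l'\ge a_{j+1}\quad(l>j). \tag{3.12}
$$

With $\omega=1+g_j/d_j$, it follows that $a_l'(a_l'-1)\le\omega(a_l')^2$ for all $l\ne j$.

Let $w\perp v_{k+1}$ have coordinates $w_l$ in an orthonormal eigenbasis of $A'$ whose $j$th vector is $z$. Put $r=Aw$. Since $A$ has no eigenvalue in $(0,1)$,

$$
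0\le w^TA(A-I)w=\sum_la_l'(a_l'-1)w_l^2+(v_{k+1}^Tr)^2\le-\varepsilon(1-\varepsilon)w_j^2+\omega\big(\|r\|^2-(z^Tr)^2\big).
$$

Because $z^Tr=\varepsilon w_j$, this gives

$$
(1-\varepsilon)(z^Tr)^2\le\omega\varepsilon\big(\|r\|^2-(z^Tr)^2\big). \tag{3.13}
$$

If $u\perp v_{k+1}$, then $A'u=0$, and (3.12) forces $\theta=0$. Otherwise $A$ maps $v_{k+1}^\perp$ onto $u^\perp$, and we may take $r=z-(u^Tz)u$. Then $z^Tr=\|r\|^2=\sin^2\theta$, so (3.13) yields

$$
\tan^2\theta\le\frac{\omega\varepsilon}{1-\varepsilon}.
$$

Together with (3.9), this is the second inequality in (3.10).

Finally, $M\hat x_j=\sigma_j\hat y_j$. If $\hat y_j=\sum f_i\xi_i$, then $\hat x_j=\sigma_j\sum f_i\lambda_i^{-1}\eta_i$. Hence

$$
\tan^2\theta_M(\hat x_j,\eta_j)=\sum_{i\ne j}\frac{\lambda_j^2f_i^2}{\lambda_i^2f_j^2}\le\frac{\lambda_j^2}{\lambda_{\min}^2}\tan^2\theta.\qquad∎
$$

**Remark 3.4.** Unlike $\pi_j$ and $\pi_{j,k}$, the function $\kappa_j$ does not involve the far end of the spectrum. The ratio $b_k/\delta_j$ in (2.3) has also disappeared. In [20, Thm. 3.2], the component $\hat x_j$ enters only through an identity containing the possibly negative term $1-\lambda_j^2\|B_k^{-1}\phi_j\|^2$, whereas (3.10) bounds its angle directly. For the smallest eigenvalues, the factor $\lambda_{\min}/\lambda_j$ involves only wanted eigenvalues.

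Estimates that pass from Ritz values to Ritz vectors, as in the second part of the proof, go back to Knyazev [12, §2.2]. The new ingredient here is (3.11).

The computed values $\sigma_i$ can be removed from the constants.

**Corollary 3.5.** *Let $j\le k$, let $\lambda_1,\dots,\lambda_{j+1}$ be distinct, and let $c_1\cdots c_j\ne0$. Suppose that*

$$
\bar E_{l,k}:=2^{l+2}c_l^{-2}e^{-2S_k(g_l)}\prod_{i<l}\kappa_l(\lambda_i^2)^2\le\tfrac18,\qquad l=1,\dots,j.
$$

*Then (3.9) and (3.10) hold with $\bar E_{j,k}$ in place of $E_{j,k}$ and, for $j>1$, with $g_{j-1}/2$ in place of $d_j$.*

*Proof.* Assume inductively that $0\le\nu_i-a_i\le g_i/2$ for all $i<l$. Then $a_l-\nu_i\ge(a_l-a_i)/2$, and so $\kappa_l(\sigma_i^2)\le2\kappa_l(\lambda_i^2)$. Hence $E_{l,k}\le\bar E_{l,k}\le1/8$, and (3.9) gives $\nu_l-a_l\le g_l/2$. The case $l=j$ proves the claim. ∎

### 3.3. The algorithms WGKL-1 and WGKL-2

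The algorithm WGKL-2 of [20] uses the same $\sigma_j$ and $\hat y_j$ as WHGKL. Thus (3.9) and the second inequality in (3.10) apply to it unchanged.

The algorithm WGKL-1 uses the singular values $\bar\sigma_j$ and right singular vectors $\bar\psi_j$ of $B_k$. It satisfies

$$
KMX_k=X_kB_k^TB_k+\alpha_k\beta_kx_{k+1}e_k^T,
$$

which has the form (2.4) with $A=\pm M^{1/2}KM^{1/2}$. The same two bounds therefore hold for $\bar\sigma_j$ and $\theta_M(X_k\bar\psi_j,\eta_j)$, with $b_i=\alpha_i\beta_i$, $c_i=\eta_i^TMx_1$, and $\bar\sigma_i$ in place of $\sigma_i$.

## 4. A priori bounds and sharpness

We now estimate $S_k(g)$ without running the algorithm. For every monic polynomial $p$ of degree $m\le k$, relation (2.4) gives the standard inequality

$$
b_1\cdots b_m=v_{m+1}^Tp(A)v_1\le\Big(\sum_ic_i^2\,p(a_i)^2\Big)^{1/2}. \tag{4.1}
$$

**Lemma 4.1.** *Let $0<\bar b_1\le\dots\le\bar b_k$ and $\Gamma\ge1$. Suppose that $b_1\cdots b_m\le\Gamma\,\bar b_1\cdots\bar b_m$ holds for $m=k$ and for every $m<k$ with $\bar b_m<\bar b_{m+1}$. Then, for all $g>0$,*

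$$
S_k(g)\ge\sum_{i=1}^ks(\bar b_i/g)-\frac{\log\Gamma}{\sqrt{1+4\bar b_1/g}}.
$$

*Proof.* Since $ds/d\log b=-(1+4b)^{-1/2}$, the function $s$ is convex in $\log b$. Put $q_i=(1+4\bar b_i/g)^{-1/2}$ for $i\le k$, and $q_{k+1}=0$. Convexity and summation by parts give

$$
\sum_is(\bar b_i/g)-S_k(g)\le\sum_iq_i\log\frac{b_i}{\bar b_i}=\sum_{m=1}^k(q_m-q_{m+1})\log\frac{b_1\cdots b_m}{\bar b_1\cdots\bar b_m}\le q_1\log\Gamma.\qquad∎
$$

Our first application compares Theorem 3.3 with Theorem 2.1.

**Theorem 4.2.** *Let $j\le k$, let $\lambda_j$ be simple, and suppose that $c_j\ne0$, $\Delta_j>0$, and $\sigma_i\ne\lambda_j$ for $i<j$. Put $\chi=|\lambda_{j+1}^2-\lambda_1^2|/\Delta_j$. Then*

$$
S_k(g_j)\ge k\operatorname{arcosh}(1+2\gamma_j)-\sqrt{\frac{\gamma_j}{1+\gamma_j}}\,\log\big(2(4+4\chi)^j\big). \tag{4.2}
$$

*If moreover $\chi\le1/2$ and $U_{j,k}<g_j$, then*

$$
|\lambda_j^2-\sigma_j^2|\le4g_jE_{j,k}\le\frac{64\,\gamma_j\,(4\chi)^{2j-2}}{\sum_{i>j}c_i^2}\;U_{j,k}. \tag{4.3}
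$$

*Proof.* In (4.1), let $p$ be $\prod_{l\le j}(t-a_l)$ times the monic Chebyshev polynomial of degree $k-j$ for $[a_{j+1},a_n]$. This gives

$$
b_1\cdots b_k\le2(4+4\chi)^j(\Delta_j/4)^k.
$$

Lemma 4.1 with $\bar b_i=\Delta_j/4$ yields (4.2).

Now let $\chi\le1/2$, so that also $\gamma_j\le1/2$. Put $s_*=\operatorname{arcosh}(1+2\gamma_j)$ and $q=\sqrt{\gamma_j/(1+\gamma_j)}=\tanh(s_*/2)$. Then $s_*\ge2q$ and $q\le1/\sqrt3$. Since $6e^{-2}<1$, (4.2) gives

$$
S_k(g_j)\ge(k-j)s_*-q\log(12e^{-2})\ge(k-j)s_*-\tfrac12\log2.
$$

Therefore $e^{-2S_k(g_j)}\le2/C_{k-j}^2(1+2\gamma_j)$.

If $U_{j,k}<g_j$, then $\varepsilon<1$ in the proof of Theorem 3.3. The first inequality in (4.3) then follows from (3.11) and (2.5), and (3.12) holds as well. For $i<j$, (3.12) shows that both $\kappa_j(\lambda_i^2)$ and $\kappa_j(\sigma_i^2)$ are at most

$$
\frac{4\chi\Delta_j}{a_j-\nu_i}\le4\chi\,\frac{a_n-\nu_i}{a_j-\nu_i}.
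$$

So the product in $E_{j,k}$ is at most $(4\chi)^{2j-2}\pi_{j,k}^2$. Since $g_j\le\gamma_j|\lambda_j^2-\lambda_n^2|$, the second inequality in (4.3) follows. ∎

For example, if $\chi\le1/4$ and $\sum_{i>j}c_i^2\ge1/2$, the factor in (4.3) is at most $128\gamma_j$. If $y_1$ is already very close to the wanted invariant subspace, (2.2) can be the smaller bound.

Other polynomials in (4.1) give rates that do not involve $\lambda_n$ at all.

**Theorem 4.3.** *Number the eigenvalues increasingly. Let $\Omega>0$, $\Gamma\ge1$, $g>0$, and $r=\sqrt g/\Omega$.*

*(a) If $\sum_ic_i^2e^{\lambda_i^2/\Omega^2}\le\Gamma^2$, then $S_k(g)\ge2r(\sqrt k-1)-r^3/9-\log\Gamma$.*

*(b) If $\sum_ic_i^2e^{\pi\lambda_i/\Omega}\le\Gamma^2$, then $S_k(g)\ge r\log k-r^3/9-\log\Gamma$.*

*Suppose also that $\lambda_1<\dots<\lambda_{j+1}$ and $c_1\cdots c_j\ne0$. Then there are $k_0$ and $C$, depending only on $\lambda_1,\dots,\lambda_{j+1}$, $c_1,\dots,c_j$, $\Omega$, and $\Gamma$, such that for $k\ge k_0$ each of*

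$$
\sigma_j^2-\lambda_j^2,\qquad\tan^2\theta_K(\hat y_j,\xi_j),\qquad\tan^2\theta_M(\hat x_j,\eta_j)
$$

*is at most $Ce^{-4\sqrt{g_jk}/\Omega}$ in case (a), and at most $Ck^{-2\sqrt{g_j}/\Omega}$ in case (b).*

*Proof.* (a) The Laguerre polynomials satisfy $|L_m(x)|\le e^{x/2}$ for $x\ge0$ [17, (7.21.3)]. Taking $p(t)=(-1)^mm!\,\Omega^{2m}L_m(t/\Omega^2)$ in (4.1) gives $b_1\cdots b_m\le\Gamma\Omega^{2m}m!$. Apply Lemma 4.1 with $\bar b_i=\Omega^2i$. The claim follows from (2.6), $\sum_{i\le k}i^{-1/2}\ge2(\sqrt k-1)$, and $\sum_{i\ge1}i^{-3/2}<8/3$.

(b) Define the Meixner-Pollaczek polynomials $R_l$ by

$$
e^{x\arctan z}=\sum_{l\ge0}R_l(x)\frac{z^l}{l!}.
$$

Each $R_l$ is monic of degree $l$ and has the parity of $l$. Since $|\operatorname{Re}\arctan z|<\pi/4$ for $|z|<1$, Cauchy's estimate gives $|R_l(x)|\le l!\,e^{\pi|x|/4}$ for real $x$. Take $p(\lambda^2)=(\Omega/2)^{2m}R_{2m}(2\lambda/\Omega)$ in (4.1). As $(2m)!\le4^m(m!)^2$, we get $b_1\cdots b_m\le\Gamma\Omega^{2m}(m!)^2$. Now apply Lemma 4.1 with $\bar b_i=\Omega^2i^2$, and use (2.6) and $\sum_{i\le k}1/i\ge\log k$.

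The last assertion follows by inserting these estimates, for $g=g_1,\dots,g_j$, into Corollary 3.5. ∎

Finally, we give a lower bound for an arbitrary sequence of coefficients.

**Theorem 4.4.** *Let $g>0$ and $b_1,\dots,b_N>0$ be given. Put $s_i=s(b_i/g)$ and*

$$
W_k=\sum_{i=2}^k\max\{s_{i-1}-s_i,0\}.
$$

*For either numbering, there are an LREP with $n=N+2$ and an initial vector such that Algorithm 1 produces these $b_i$, with $g_1=g$ and $c_1^2\ge1/2$, and such that*

$$
\frac{|\lambda_1^2-\sigma_1^2|}g\ge\sin^2\theta_K(\hat y_1,\xi_1)\ge\tfrac12e^{-2S_k(g)-2W_k}\qquad\text{at every step }k\le N. \tag{4.4}
$$

*Proof.* By scaling, let $g=1$. Put $p_0=1$, $p_{N+1}=0$, and $p_k=2^{-1/2}e^{-S_k(1)-W_k}$ for $1\le k\le N$. Then

$$
p_{i-1}/p_i\ge e^{s_i},\qquad p_{i+1}/p_i\le e^{-s_i},\qquad 1\le i\le N. \tag{4.5}
$$

Define the positive unit vector $u\in\mathbb R^{N+1}$ by $u_i^2=p_{i-1}^2-p_i^2$. Let $J$ be symmetric tridiagonal with off-diagonal entries $-b_i$ and with the diagonal determined by $Ju=0$. For $w_i=u_if_i$,

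$$
w^TJw=\sum_{i=1}^Nb_iu_iu_{i+1}(f_{i+1}-f_i)^2\ge0.
$$

We bound the second eigenvalue of $J$ by a test-function argument that is standard for birth-death chains [3]. Let $F_i=1/(p_{i-1}+p_i)$. With $X=p_{i-1}/p_i$ and $Y=p_{i+1}/p_i$,

$$
\frac{b_iu_iu_{i+1}(F_{i+1}-F_i)}{p_i}=b_i\sqrt{(X^2-1)(1-Y^2)}\Big(\frac1{1+Y}-\frac1{1+X}\Big).
$$

The right-hand side increases with $X$ and decreases with $Y$. By (4.5), it is at least $2b_i\sinh s_i\tanh(s_i/2)=1$. Also $\sum_{l>i}u_l^2F_l=p_i$. If $w_1=0$, the Cauchy-Schwarz inequality therefore gives

$$
\|w\|^2\le\sum_lu_l^2F_l\sum_{i<l}\frac{(f_{i+1}-f_i)^2}{F_{i+1}-F_i}=\sum_{i=1}^N\frac{p_i(f_{i+1}-f_i)^2}{F_{i+1}-F_i}\le w^TJw.
$$

So the second smallest eigenvalue of $J$ is at least $1$, and the two smallest eigenvalues of $J\oplus[1]$ are $0$ and $1$.

Take $K=I$ and $M=\tau I\pm(J\oplus[1])$, with the sign chosen as in Section 2 and with $\tau$ so large that $M\succ0$. Let $x_1$ be the normalized vector $M^{-1}e_1$. Then $y_i=\pm e_i$ for $i\le N+1$, the coefficients are the given $b_i$, and $c_1^2=1-p_1^2\ge1/2$. Since $\hat y_1\in\operatorname{span}\{e_1,\dots,e_k\}$,

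$$
\sin^2\theta_K(\hat y_1,\xi_1)\ge\sum_{l>k}u_l^2=p_k^2.
$$

The first inequality in (4.4) follows by expanding the Rayleigh quotient of $\hat y_1$ in eigenvectors. ∎

**Remark 4.5.** For these problems, the upper bound (3.9) exceeds the true error by a factor of at most $128e^{2W_k}$. We have $W_k=0$ for nonincreasing $b_i$, $W_k\le s_1$ for nondecreasing $b_i$, and $W_k\le S_k(g)$ always.

For an infinite sequence, $S_k(g)\to\infty$ exactly when $\sum b_i^{-1/2}=\infty$, a condition of Carleman type. If it fails, (4.4) shows that no error bound depending only on $g_1$, $c_1$, and the $b_i$ can tend to zero.

## 5. Examples

The following figures are evaluations of the proved bounds, not results of floating-point runs.

**Example 5.1.** Take the problem of Theorem 4.4 with $g=1$, $b_i=i$, and $N=10^6$, and let $k=100$. By (2.6), $18.48\le S_{100}(1)\le18.59$. Also $W_{100}\le s_1$ and $p_1^2=\frac12e^{-2s_1}>0.072$. Theorems 3.3 and 4.4 give

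$$
5\cdot10^{-18}\le|\lambda_1^2-\sigma_1^2|\le6\cdot10^{-15}.
$$

The spectrum of $MK$ has width at least $2b_N=2\cdot10^6$. Hence $C_{99}(1+2\gamma_1)\le1.01$, and the bound (2.2) exceeds $10^5$.

**Example 5.2.** The free parameter in Theorem 3.2 can reveal superlinear convergence. Let $p=1/(N+1)$ and

$$
\lambda_{l+1}^2=1+l,\qquad c_{l+1}^2=\binom Nlp^l(1-p)^{N-l},\qquad l=0,\dots,N.
$$

Then $c_1^2\ge1/e$. The $b_i$ are the recurrence coefficients of the Krawtchouk polynomials, so $b_i^2=i(N+1-i)p(1-p)\le i$.

Apply (3.6) with $j=1$ and $g=k$. Since $\nu_i\ge a_i$, the product of all factors with $i\ge2$ is at least

$$
\prod_{l=1}^k\rho(l/k)^2\ge\exp\Big(2k\int_0^1\log\rho(t)\,dt\Big)=e^{-4k}.
$$

By (2.6), $e^{-2S_k(k)}\le k!/k^{2k}\le k^{-k}$. Hence $\rho((\sigma_1^2-\lambda_1^2)/k)\le8e\,(e^4/k)^k$, which is below one for $k\ge60$. By (2.5),

$$
\sigma_1^2-\lambda_1^2\le32e\,k\,(e^4/k)^k,\qquad 60\le k\le N.
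$$

This bound is independent of $N$. For fixed $k$, the bound (2.2) tends to infinity with $N$.

## 6. Conclusions

The convergence of WHGKL to a simple eigenvalue represented in the initial vector is controlled by the sum (1.2) over the coefficients it generates. Theorem 3.3 gives explicit bounds for the eigenvalue and for both components of the harmonic Ritz vector once $E_{j,k}<1$. These bounds recover the Chebyshev rate of [20], and under the assumptions of Theorem 4.3 they are uniform in the order and the norm of $\mathbf H$. Sharpness has been proved for an extreme eigenvalue and monotone coefficients. We have not shown that the constants are optimal, and the analysis does not cover restarting or rounding errors.
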